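# Model Checking Constraint LTL over Trace Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint LTL over finite words with the prefix order is PSPACE-complete. We ask what happens when some letters commute, so that the data values are Mazurkiewicz traces. Fix the graph of commuting letters and finitely many recognisable predicates, including an occurrence test for each letter. We show that satisfiability and model checking are PSPACE-complete if the graph has no induced path on four vertices, and $\Sigma^1_1$-complete otherwise. If constraints may also mention greatest common prefixes, exactly one more induced subgraph has to be excluded, namely two disjoint edges. For the prefix order alone, without predicates or constants, we classify all bipartite graphs. In particular, this bare logic is undecidable over a trace monoid on four letters whose prefix order embeds into a product of two trees.

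## 1 Introduction

Constraint LTL replaces atomic propositions by comparisons between the values of variables at nearby instants. Its satisfiability problem is in PSPACE over the integers [6], and the corresponding automata are well understood over linear orders with unary predicates [12]. Kartzow and Weidner [8] and Demri and Deters [5] proved PSPACE-completeness for words ordered by the prefix relation.

The proof in [8] has two ingredients. One can insert gaps into words without changing any constraint, and the behaviour of a tuple is described by its closure under greatest common prefixes. Both notions still make sense when some pairs of letters commute. The data values are then traces, the usual model for histories of concurrent systems, and $x\preceq y$ says that the history $x$ can be continued to $y$. We ask: *which letters may commute before constraint LTL becomes undecidable?* To our knowledge this question has not been considered.

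There are reasons to expect that commutation is harmless. The first-order theory of the prefix order of a trace monoid is decidable (see [10]). A direct product of free monoids reduces to [8] by using one variable per factor. Moreover, doubling every letter embeds any trace monoid into itself as a partial order, so no existential formula can say that exactly one letter was appended.

Nevertheless, both outcomes occur, and we determine the boundary. Let $P_4$ be the path on four vertices and let $2K_2$ consist of two disjoint edges. Suppose that the logic has the prefix order, constants, and a fixed finite family of recognisable predicates that includes the tests "the letter $a$ occurs in $x$".

- Satisfiability and model checking are PSPACE-complete if the graph of commuting letters has no induced $P_4$. Otherwise they are $\Sigma^1_1$-complete.
- If the greatest common prefix $\sqcap$ is added, they are PSPACE-complete if the graph has neither an induced $P_4$ nor an induced $2K_2$. Otherwise they are $\Sigma^1_1$-complete.

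Thus $\sqcap$, which costs nothing on words [5], can destroy decidability on traces. Over $P_4$ itself, undecidability needs no predicates, no constants and no $\sqcap$. We also classify this bare logic for all bipartite graphs.

Our proofs relate to earlier work as follows.

1. Gap insertion and the composition of types of runs come from [8]. We construct a single stretching that works for all tuples of a given type, and we show that this property survives free products. It replaces the well-quasi-order and the analysis of contracting loops in [8].
2. Infinite runs are then found by a search for infinite cliques in a regular relation. This connection is due to To and Libkin [13] and Bergsträßer et al. [3].
3. For the lower bounds we represent counters by path lengths in a definable graph. Michaliszyn [11] recently used this method for words with prefix, suffix and infix incomparability, and we use his decrement procedure. The new task is to define such a graph from the prefix order alone. The *lines* that we use for it are monoid analogues of the vertices of the extension graph of Kim and Koberda [9].
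4. Forbidden subgraphs govern other problems on traces. Disjointness of rational trace languages is decidable exactly when there is no induced $P_4$ and no induced four-cycle [1]. In our setting the four-cycle is harmless.

Some questions remain open. We do not classify the bare logic for all graphs. Our upper bounds are for a fixed alphabet and fixed predicates. We do not treat the lexicographic order of [8] or the length comparisons of [5].

## 2 Model Checking LTL with Constraints over Traces

We define the logic and the automata, and then derive the classifications from two results on automata. These are proved in Sections 3 and 4.

### 2.1 LTL with Constraints

An *independence alphabet* is a finite nonempty undirected graph $(\Sigma,I)$ without loops. Adjacent letters are *independent*. All other pairs, including equal letters, are *dependent*. The *trace monoid* $\mathbb M$ is $\Sigma^*$ modulo $ab=ba$ for $(a,b)\in I$. We write $x\preceq y$ if $y=xz$ for some $z$. Any two traces have a greatest common prefix $x\sqcap y$.

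We use the following standard facts [7]. A trace is a labelled partial order: take a word representing it, and order the positions by the transitive closure of "$i<j$ and the letters at $i,j$ are dependent". Prefixes correspond to downward closed sets. An *event* is a trace $e$ with a greatest position, whose letter we denote by $\ell(e)$. The *events of* $x$ are the events $e\preceq x$. They correspond to the positions of $x$, with the same order.

- **(P1)** $x\preceq y$ if and only if every event of $x$ is an event of $y$.
- **(P2)** If $x,y$ have a common extension, then $x=wu$ and $y=wv$, where $w=x\sqcap y$ and each letter of $u$ is independent of each letter of $v$. The least common extension is $wuv$. Its events are those of $x$ together with those of $y$.

We write $x\parallel y$ if $x,y$ are incomparable and have a common extension. Events $e\parallel e'$ have independent letters.

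A set of traces is *recognisable* if it is a preimage under a morphism into a finite monoid. An example is the set $O_a$ of traces in which $a$ occurs.

**Definition 1.** Let $\mathcal R$ be a finite family of recognisable sets. A *term* is a constant from $\mathbb M$, written as a word, or an expression $\mathsf X^i x$ with $x$ a variable and $i$ in unary. The logic $\mathrm{LTL}(\preceq,\mathcal R)$ is LTL with atomic constraints $t\preceq t'$ and $t\in L$ for $L\in\mathcal R$. The logic $\mathrm{LTL}(\preceq,\sqcap,\mathcal R)$ also has the constraints $t\sqcap t'=t''$. The *bare* logic has only $\preceq$ and no constants.

Models are infinite sequences of valuations in $\mathbb M$, and $\mathsf X^ix$ denotes the value of $x$ after $i$ steps. Equality is expressible from $\preceq$.

### 2.2 Constraint Automata

**Definition 2.** An *$n$-dimensional constraint automaton* has finitely many states, some initial and some final, and finitely many transitions $(q,\beta,q')$. The guard $\beta$ is a Boolean combination of atomic constraints on $n$ current values, $n$ next values and constants. We write $(q,\bar x)\to(q',\bar y)$ if $\beta(\bar x,\bar y)$ holds for such a transition. An infinite run is *accepting* if it starts in an initial state and visits a final state infinitely often.

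We also need *succinct* automata. Their states are strings of polynomial length, and their dimension and constants have polynomial size. It must be decidable in polynomial space whether a state is initial or final, and whether a given truth assignment to the atomic constraints enables a transition between two given states.

### 2.3 Satisfiability and Model Checking

As in [8], *model checking* asks whether some accepting run of a given automaton satisfies a given formula. Guards and formula use the same kinds of constraints. By *the three problems* we mean nonemptiness, satisfiability and model checking. The graph and $\mathcal R$ are fixed, while constants belong to the input.

**Theorem 3.** *Let $\mathcal R$ contain $O_a$ for every $a\in\Sigma$.*

1. *For $\mathrm{LTL}(\preceq,\mathcal R)$, the three problems are PSPACE-complete if $(\Sigma,I)$ has no induced $P_4$, and $\Sigma^1_1$-complete otherwise.*
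2. *For $\mathrm{LTL}(\preceq,\sqcap,\mathcal R)$, they are PSPACE-complete if $(\Sigma,I)$ has neither an induced $P_4$ nor an induced $2K_2$, and $\Sigma^1_1$-complete otherwise.*

*Proof.* Fresh variables eliminate the terms $\mathsf X^ix$ with $i\ge2$. The construction of Vardi and Wolper [14], followed by a product, then reduces all three problems to nonemptiness of succinct automata. So the PSPACE bounds follow from Theorem 6. Membership in $\Sigma^1_1$ is clear, since $\mathbb M$ is computable.

A bit can be represented by whether two variables are equal. Hence nonemptiness reduces to the other two problems, even in the bare logic. It is PSPACE-hard, because such bits can store the tape of a polynomial-space machine.

Finally, let $B\subseteq\Sigma$ induce $P_4$ or, in part 2, $2K_2$. Using the sets $O_a$, guards can confine all values to the submonoid generated by $B$. This is the trace monoid of the induced subgraph, and it is closed under prefixes. Theorem 16 gives $\Sigma^1_1$-hardness. ∎

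**Theorem 4.** *Let $(\Sigma,I)$ be bipartite. For the bare logic, the three problems are $\Sigma^1_1$-complete if the graph contains a path on four vertices but no four-cycle. Otherwise they are PSPACE-complete.*

*Proof.* The first claim follows from Theorem 16. If there is no path on four vertices, Theorem 6 applies.

Suppose that there is a four-cycle. It is induced, so $\mathbb M$ contains a prefix-closed copy of $\mathbb M'=\{0,1\}^*\times\{0,1\}^*$. Conversely, split $\Sigma$ into sets $\Sigma_1,\Sigma_2$ of pairwise dependent letters, and give each event its own code word of the form $0^j1$. The events of $x$ with letters in $\Sigma_i$ form a chain. Let $g_i(x)$ be the concatenation of their code words in increasing order. By (P1), the map $x\mapsto(g_1(x),g_2(x))$ is an order embedding of $\mathbb M$ into $\mathbb M'$.

The three problems therefore have the same answers over $\mathbb M$ and $\mathbb M'$. Theorem 6 applies to $\mathbb M'$. ∎

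*Remark 5.* A four-cycle with a pendant edge contains an induced $P_4$, but its bare logic is decidable. Hence the predicates $O_a$ cannot be dropped from Theorem 3. Also, the prefix order for $P_4$ embeds into that of $\mathbb M'$, although only the latter has a decidable logic.

## 3 Emptiness of Trace Constraint Automata

We first isolate a property of the domain that yields a PSPACE algorithm. We then prove this property by induction over direct and free products.

**Theorem 6.** *Let $\mathcal R$ be any finite family of recognisable sets. If $(\Sigma,I)$ has no induced $P_4$, then nonemptiness of succinct automata with guards over $\preceq$, $\mathcal R$ and constants is in PSPACE. If the graph also has no induced $2K_2$, the guards may use $\sqcap$.*

Fix a morphism $\eta$ from $\mathbb M$ to a finite monoid $H$ that recognises all sets in $\mathcal R$. On submonoids we use its restriction.

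### 3.1 Emptiness and Uniform Stretchings

The *convolution* of $n$ words writes them on parallel tracks and pads the shorter ones at the end.

**Definition 7.** A *typing* of $\mathbb M$ consists of an injective polynomial-time code $x\mapsto\langle x\rangle\in\Gamma^*$ with regular image and, for each $m\in\mathbb N$, a function $\operatorname{typ}_m$ on finite tuples of traces. A map $h:\mathbb M\to\mathbb M$ is a *stretching* (for $m$) if it fixes all traces of length at most $m$ and preserves $\operatorname{typ}_m$ on all tuples. We require the following.

- **(T1)** From $\operatorname{typ}_m(\bar x)$ one can compute in polynomial space the length of $\bar x$, each $\eta(x_i)$, and whether $x_i\preceq x_j$.
- **(T2)** A deterministic *scanner* computes the type of an $n$-tuple in one pass over the convolution of its codes, possibly followed by further padding. Its memory and output have size polynomial in $n+m$.
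- **(T3)** For every $\bar x$ there is a stretching $\sigma$ that *serves* $\bar x$. This means that for every $\bar y$ of the same type as $\bar x$ there is a stretching $h$ with $h(\bar x)=\sigma(\bar y)$.

In a *$\sqcap$-typing*, (T1) also covers whether $x_i\sqcap x_j=x_k$.

We drop the index $m$. Stretchings are injective, preserve $\eta$ and are closed under composition. If $\sigma$ serves $\bar x$, so do $\sigma\circ g$ and $g\circ\sigma$ for every stretching $g$. Hence any finitely many tuples are served by one stretching.

Fix a typing and an automaton, and let $m$ bound the lengths of its constants $\bar c$. If the guards use $\sqcap$, assume a $\sqcap$-typing. A guard on $(\bar x,\bar y)$ is determined by $\operatorname{typ}(\bar x,\bar y,\bar c)$, so stretchings map runs to runs. Call $(q,\tau,q')$ *realised* if $(q,\bar x)\to^+(q',\bar y)$ for some $\bar x,\bar y$ with $\operatorname{typ}(\bar x,\bar y)=\tau$.

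**Lemma 8.** *There is a stretching $\sigma$ such that, for all $q,q',\bar x,\bar y$, the triple $(q,\operatorname{typ}(\bar x,\bar y),q')$ is realised if and only if $(q,\sigma(\bar x))\to^+(q',\sigma(\bar y))$.*

*Proof.* By (T2) there are finitely many realised triples. Choose a run for each, and let $\sigma$ serve all pairs of end tuples of these runs. If $(\bar x,\bar y)$ has the type of such a pair, some stretching maps that pair to $\sigma(\bar x,\bar y)$. Apply this stretching to the chosen run. The converse holds because $\sigma$ preserves types. ∎

For types $\tau_0,\tau$, let $K(\bar x,\bar y)$ hold if $\operatorname{typ}(\bar x,\bar y)=\tau$ and $\operatorname{typ}(\bar z,\bar x)=\tau_0$ for some $\bar z$.

**Lemma 9.** *The automaton has an accepting run if and only if there are realised triples $(q_0,\tau_0,f)$ and $(f,\tau,f)$, with $q_0$ initial and $f$ final, and tuples $\bar x_1,\bar x_2,\dots$ with $K(\bar x_i,\bar x_j)$ for all $i<j$.*

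*Proof.* Take an accepting run starting in $(q_0,\bar z)$, and infinitely many later configurations $(f,\bar x_i)$ with $f$ final. By Ramsey's theorem we may assume that $\operatorname{typ}(\bar z,\bar x_i)$ is constant and that $\operatorname{typ}(\bar x_i,\bar x_j)$ is constant for $i<j$.

Conversely, let $\operatorname{typ}(\bar z,\bar x_1)=\tau_0$. Lemma 8 gives the accepting run
$$(q_0,\sigma(\bar z))\to^+(f,\sigma(\bar x_1))\to^+(f,\sigma(\bar x_2))\to^+\cdots.\qquad∎$$

### 3.2 Emptiness and Computation of Types

We use the following result [3, Theorem 2.2]. Given a nondeterministic finite automaton for the convolutions of a binary relation $K$ on words, it is decidable in NL whether there are pairwise distinct words $w_1,w_2,\dots$ with $K(w_i,w_j)$ for all $i<j$.

**Proposition 10.** *If $\mathbb M$ has a typing, nonemptiness of succinct automata without $\sqcap$ is in PSPACE. If it has a $\sqcap$-typing, the same holds with $\sqcap$.*

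*Proof.* The realised triples are generated from those of single steps by the following rule:

> from $(q,\operatorname{typ}(\bar x,\bar y),q')$ and $(q',\bar y)\to(q'',\bar z)$, derive $(q,\operatorname{typ}(\bar x,\bar z),q'')$.

The rule is complete by induction on the length of a run. It is sound because Lemma 8 gives $(q,\sigma(\bar x))\to^+(q',\sigma(\bar y))\to(q'',\sigma(\bar z))$.

To check one application, guess the codes of $\bar x,\bar y,\bar z$ column by column, and run scanners on $(\bar x,\bar y)$, $(\bar y,\bar z,\bar c)$ and $(\bar x,\bar z)$. Single steps are checked in the same way. Only the last derived triple has to be stored, so realisability is in NPSPACE, which equals PSPACE.

Now guess the two triples of Lemma 9, and regard a tuple as the convolution of its codes. The relation $K$ is accepted by a finite automaton that guesses $\bar z$, checks that all tracks are codes, and runs two scanners. This automaton has exponential size, and each bit of its description is computable in polynomial space.

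The required sequence exists if and only if $K(\bar x,\bar x)$ holds for some $\bar x$, or there is such a sequence of pairwise distinct tuples. Both tests are in NL in the size of the finite automaton, and hence in PSPACE. ∎

### 3.3 Types in Direct and Free Products

**Lemma 11.** *The trivial monoid has a $\sqcap$-typing. If $\mathbb M_1$ and $\mathbb M_2$ have typings, so does $\mathbb M_1\times\mathbb M_2$. The same holds for $\sqcap$-typings.*

*Proof.* For the trivial monoid, the type of a tuple is its length. For a product, use convolutions of codes, pairs of types and pairs of stretchings. Both $\preceq$ and $\sqcap$ are computed componentwise, and $\eta(x_1x_2)=\eta(x_1)\eta(x_2)$. ∎

We treat two forms of free product together. In each, a trace factors uniquely into *blocks*. A block has a *kind* $\kappa\in\{1,2\}$ and a *content* in $\mathbb M_\kappa$.

- **(F)** $\mathbb M=\mathbb M_1*\mathbb M_2$. The blocks of kind $\kappa$ are the nonempty traces of $\mathbb M_\kappa$, each being its own content. A sequence of blocks is *admissible* if the kinds alternate.
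- **(S)** $\mathbb M=\mathbb M_1*a^*$ for a letter $a$. Put $\mathbb M_2=\mathbb M_1$. For each $u\in\mathbb M_1$, including the empty trace, $u$ is a block of kind 1 and $au$ is a block of kind 2. Both have content $u$. A sequence is *admissible* if its first block, if any, has kind 1 and all others have kind 2.

Traces correspond to admissible sequences in (F), and to nonempty admissible sequences in (S). In both cases the prefix order has the following description.

> **(∗)** $u_1\cdots u_k\preceq v_1\cdots v_l$, for $k\geq1$, holds if and only if $k\le l$, $u_i=v_i$ for $i<k$, the blocks $u_k,v_k$ have the same kind, and the content of $u_k$ is a prefix of that of $v_k$.

Assume that typings of $\mathbb M_1$ and $\mathbb M_2$ are given. The *mode* $\mu(w)$ of an admissible sequence $w$ consists of $\eta(w)$, the kind of its last block (0 if there is none), and its number of blocks truncated at $m+1$. The mode determines which blocks may follow, and $\mu(wu)$ depends only on $\mu(w)$ and $u$. So the modes form a finite directed graph whose edges are labelled by blocks. By *components* we mean its strongly connected components. A *loop* at a mode is a possibly empty block sequence leading from that mode to itself.

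**Definition 12.** A *node* of $\bar x$ is a block sequence $w$ that is a proper initial segment of some $x_i$. Let $J_w$ be the set of these indices $i$, and let $u_i$ be the block that follows $w$ in $x_i$. The node is *critical* if one of the following holds:

1. the blocks $u_i$, $i\in J_w$, are not all equal;
2. $x_i=wu_i$ for some $i\in J_w$;
3. $\mu(w)$ and some $\mu(wu_i)$ lie in different components.

The *label* of $w$ records $J_w$, the mode $\mu(w)$, the indices with $x_i=wu_i$, the kind of each $u_i$, and, for each $\kappa$, the type of the tuple of contents of the $u_i$ of kind $\kappa$. The *type* of $\bar x$ consists of its length and the set of labels of its critical nodes.

By (T1) for the factors, the label determines whether a node is critical. A noncritical node has exactly one extension by one block that is again a node, and this extension has the same index set.

**Lemma 13.** *Distinct critical nodes have distinct labels, and the labels determine which critical nodes are initial segments of which. An $n$-tuple has polynomially many critical nodes in $n+m$.*

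*Proof.* Two nodes are comparable if and only if their index sets meet. Let the critical node $w$ be a proper initial segment of the node $w'$. In cases 1 and 2 we have $J_{w'}\subsetneq J_w$. If neither case applies, then $\mu(w')$ lies in a strictly later component than $\mu(w)$. This proves the first two claims. Along each $x_i$, case 1 or 2 occurs at most $n$ times, and case 3 occurs at most $3|H|(m+2)$ times. ∎

For every admissible $w$, choose a loop $\lambda_w$ at $\mu(w)$ and stretchings $h^1_w,h^2_w$ of the factors. For a block $u$ of kind $\kappa$, let $h_w(u)$ result from applying $h_w^\kappa$ to its content. This is a block of the same kind with the same $\eta$-value. Let $h$ fix the empty sequence, and put
$$h(wu)=h(w)\,\lambda_w\,h_w(u).$$

**Lemma 14.** *Every such map $h$ is a stretching.*

*Proof.* By induction, $h(w)$ is admissible and has the mode of $w$. A trace of length at most $m$ has at most $m+1$ blocks, each of length at most $m$. Since $\lambda_w$ is empty when $w$ has at most $m$ blocks, such a trace is fixed.

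If two sequences first differ in the block after $w$, their images first differ in the block after $h(w)\lambda_w$. So the nodes of $h(\bar x)$ are the sequences $h(w)\lambda$, where $w$ is a node of $\bar x$ and $\lambda$ is an initial segment of $\lambda_w$. Such a node has index set $J_w$.

If $\lambda\neq\lambda_w$, all these indices continue with the next block of the loop and none ends with it. The component does not change, so the node is not critical. If $\lambda=\lambda_w$, the node has the label of $w$. Thus the type is preserved. ∎

**Proposition 15.** *In cases (F) and (S), Definition 12 yields a typing of $\mathbb M$. In case (S) it is a $\sqcap$-typing if the typing of $\mathbb M_1$ is.*

*Proof.* The code, (T1) and (T2) are treated in Appendix A. We prove (T3) for a given tuple $\bar x$.

*Stems.* Let $w$ be a critical node. If a proper initial segment of $w$ is critical, let $w^\circ$ be the longest such segment extended by the next block of $w$. Otherwise let $w^\circ$ be empty. Write $w=w^\circ v_w$, and call the nodes from $w^\circ$ to $w$ the *stem* of $w$. All of them except $w$ are noncritical. Hence different stems are disjoint, and $\mu(w^\circ)$ and $\mu(w)$ lie in one component. We can therefore extend $v_w$ to a loop $v_wr_w$ at $\mu(w^\circ)$.

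*Choice of $\sigma$.* For each mode $\nu$, let $\Lambda_\nu$ be the concatenation of all loops $v_wr_w$ with $\mu(w^\circ)=\nu$. Let $\sigma^\kappa$ serve all tuples of contents of kind $\kappa$ at the critical nodes of $\bar x$. Define $\sigma$ by Lemma 14, using the loop $\Lambda_{\mu(w)}$ and the maps $\sigma^1,\sigma^2$ at every admissible $w$.

*Choice of $h$.* Let $\bar y$ have the type of $\bar x$. By Lemma 13 there is a bijection $w\mapsto\tilde w$ between the critical nodes of $\bar x$ and of $\bar y$ that preserves labels and order. We have $\mu(w^\circ)=\mu(\tilde w^\circ)$. Indeed, either both sequences are empty, or both modes are determined by $J_w$ and the label of the preceding critical node. Write
$$\sigma(\tilde w)\,\Lambda_{\mu(\tilde w)}=\sigma(\tilde w^\circ)\,t_w .$$
The sequence $t_w$ leads from $\mu(w^\circ)$ to $\mu(w)$. It begins with $\Lambda_{\mu(w^\circ)}$, whether or not $\tilde w^\circ=\tilde w$. Consequently
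$$t_w=\alpha_w\,v_w\,\beta_w$$
for a loop $\alpha_w$ at $\mu(w^\circ)$ and a loop $\beta_w$ at $\mu(w)$.

If $w^\circ\ne w$, put $\lambda_{w^\circ}=\alpha_w$ and $\lambda_w=\beta_w$. Otherwise put $\lambda_w=t_w$. Since $\sigma^\kappa$ serves the tuple of contents of kind $\kappa$ at $w$, we can choose $h^\kappa_w$ mapping this tuple to the $\sigma^\kappa$-image of the corresponding tuple at $\tilde w$. Let all remaining loops be empty and all remaining maps be identities. Lemma 14 gives a stretching $h$.

*Verification.* Suppose $h(w^\circ)=\sigma(\tilde w^\circ)$. This holds for the first critical node, where both sequences are empty. Then
$$h(w)\lambda_w=h(w^\circ)\,t_w=\sigma(\tilde w)\Lambda_{\mu(\tilde w)}.$$
Hence $h(wu_i)=\sigma(\tilde w\tilde u_i)$ for each $i\in J_w$, where $\tilde u_i$ is the block following $\tilde w$ in $y_i$. This establishes the supposition for the next critical nodes, so it holds for all of them.

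Every $x_i$ with at least one block equals $wu_i$ for a critical $w$, and then $y_i=\tilde w\tilde u_i$. If $x_i$ has no blocks, neither has $y_i$. Thus $h(\bar x)=\sigma(\bar y)$. ∎

*Proof (of Theorem 6).* A one-letter alphabet is covered by (S) with $\mathbb M_1$ trivial. A larger graph without induced $P_4$ is disconnected or has a disconnected complement [4]. So $\mathbb M$ is a free or a direct product of trace monoids of smaller such graphs. By induction, Lemma 11 and Proposition 15 give a typing.

If the graph also has no induced $2K_2$ and is disconnected, at most one of its components has an edge. It then has an isolated vertex, so (S) can be used instead of (F), and we obtain a $\sqcap$-typing. Proposition 10 completes the proof. ∎

## 4 Undecidability

Gap insertion shows that the number of letters in a trace cannot serve as a counter. We count alternations between groups of letters instead.

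**Theorem 16.** *Nonemptiness is $\Sigma^1_1$-hard for automata without constants and predicates in each of the following cases.*

1. *The graph is $2K_2$, and the guards use $\preceq$ and $\sqcap$.*
2. *The graph contains a path on four vertices but no cycle of length 3, 4 or 5, and the guards use only $\preceq$.*

### 4.1 Emptiness and Rulers

**Definition 17.** A *ruler* is a binary relation $S$ on tuples of a fixed length with three properties. It is defined by an existential formula over the allowed constraints. It has an infinite path. There is a function $\rho$ into $\mathbb N$ such that $S(\bar u,\bar v)$ implies $\rho(\bar v)=\rho(\bar u)+1$.

The next lemma adapts the simulation in [11].

**Lemma 18.** *If there is a ruler, nonemptiness is $\Sigma^1_1$-hard.*

*Proof.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits a given location infinitely often [2]. We simulate the machine with an anchor tuple $\bar o$ that never changes, tuples $\bar x_1,\bar x_2$ that initially equal $\bar o$, and an auxiliary tuple $\bar y$. Further registers guess the existential witnesses of $S$.

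Each $\bar x_i$ will always be $S$-reachable from $\bar o$, and it represents the value $\rho(\bar x_i)-\rho(\bar o)$. This value is zero exactly when $\bar x_i=\bar o$, which gives the test. An increment is an $S$-step. For a decrement, set $\bar y$ to $\bar o$, advance it by any number of $S$-steps, check $S(\bar y,\bar x_i)$, and copy $\bar y$ to $\bar x_i$.

The only final state is the given location, so an accepting run completes every decrement. It therefore describes a recurring computation. Conversely, every computation can be simulated along the infinite path of $S$. ∎

### 4.2 Two Disjoint Edges

**Proposition 19.** *For the graph $2K_2$ there is a ruler over $\preceq$ and $\sqcap$.*

*Proof.* Let the edges be $\{a,b\}$ and $\{c,d\}$, and let $\bar\ell$ be the unique neighbour of the letter $\ell$. Write $x\lhd y$ if there is $z$ with $y\parallel z$ and $y\sqcap z=x$. By (P2), this holds exactly when $y\in x\ell^+$ for some letter $\ell$.

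Let $S$ relate $(x,y)$ to $(y,z)$ if $x\lhd y\lhd z$ and there are $y',y''$ with
$$y\preceq y',\qquad x\lhd y',\qquad y'\parallel y'',\qquad y'\sqcap y''=z\sqcap y'=z\sqcap y''=y .$$
If $y\in x\ell^+$, these conditions force $y'\in y\ell^+$ and $y''\in y\bar\ell^+$. So $z$ extends $y$ by a power of a letter other than $\ell$ and $\bar\ell$. Thus $z$ has exactly one more block than $y$ in the free product $(a^*\times b^*)*(c^*\times d^*)$.

Let $\rho(x,y)$ be the number of blocks of $y$. The pairs of consecutive prefixes of $acac\cdots$ form an infinite path, with witnesses $y'=y\ell$ and $y''=y\bar\ell$. ∎

### 4.3 Lines and the Bare Prefix Order

From now on the graph has no cycle of length 3, 4 or 5. Hence the neighbours of a letter are pairwise dependent, and two distinct letters have at most one common neighbour. In particular, if $x\parallel y$, the traces $u,v$ in (P2) are linearly ordered.

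For a trace $x$ and a letter $\ell$, let $[x]_\ell$ be the prefix generated by the positions whose letter is dependent on $\ell$ but different from $\ell$. Appending $\ell$ or a neighbour of $\ell$ to $x$ does not change $[x]_\ell$.

**Definition 20.** A *line* is a pair $(w,\ell)$ with $w=[w]_\ell$. The line of an event $e$ with letter $\ell$ is $L(e)=([e]_\ell,\ell)$. If $\ell'$ is a neighbour both of $\ell$ and of the letter of some maximal position of $w$, then $([w]_{\ell'},\ell')$ is a *parent* of $(w,\ell)$.

An event $e$ with letter $\ell$ lies in $[e]_\ell\,\ell^+$. Indeed, a chain of dependent letters from a position not labelled $\ell$ to the greatest position passes through a generator of $[e]_\ell$. In particular, events on the same line are comparable.

**Lemma 21.** *A line has at most one parent, and the first component of the parent is strictly shorter.*

*Proof.* Let $\ell_1\ne\ell_2$ both qualify, through maximal positions with letters $s_1,s_2$. Since $w=[w]_\ell$, neither $s_i$ equals $\ell$ or is a neighbour of $\ell$. If $s_1=s_2$, then $\ell,\ell_1,s_1,\ell_2$ is a four-cycle. Otherwise $s_1,s_2$ are independent, and $\ell,\ell_1,s_1,s_2,\ell_2$ is a five-cycle. The maximal position used in the definition does not belong to $[w]_{\ell'}$, which gives the second claim. ∎

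The *depth* of a line is the number of times one can pass to the parent. The next two lemmas let us force an increase of the depth by exactly one.

**Lemma 22.** *Let $e,k$ be incomparable events. All events $f$ with $f\parallel e$ and $f\parallel k$ lie on the same line.*

*Proof.* Let $\ell=\ell(f)$. By (P2), the least common extensions of $f$ with $e$ and with $k$ are $fv$ and $fv'$, for nonempty words $v,v'$ over the neighbours of $\ell$. The events $e$ and $k$ correspond to their last positions. As $e,k$ are incomparable, neither word is a prefix of the other. So $v$ begins with $ts$ and $v'$ with $ts'$, for a word $t$ and distinct dependent letters $s,s'$.

Let $g\preceq e$ be the event added in passing from $ft$ to $fts$, and let $g'\preceq k$ be the event added in passing to $fts'$. These events are incomparable and have dependent letters, so they have no common extension.

Every event of $e$ is either above or equal to $g$, or an event of $ft$. In the latter case it has the common extension $fv'$ with $k$. Hence $g$ is the least event of $e$ that has no common extension with $k$, and symmetrically for $g'$. Thus $g,g',s,s'$ depend only on $e$ and $k$. So does $\ell$, the unique common neighbour of $s$ and $s'$.

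Write $g=g_0s$ and $g'=g_0's'$, and let $z\preceq ft$ be the least common extension of $g_0$ and $g_0'$. An event $f'$ of $ft$ that is not an event of $z$ satisfies $f'\parallel g$ and $f'\parallel g'$, so its letter is $\ell$. Therefore $[f]_\ell=[ft]_\ell=[z]_\ell$, which also depends only on $e$ and $k$. ∎

**Lemma 23.** *Let $e\parallel e'$ be events. Suppose that some event $f$ satisfies $f\preceq e'$, $f\not\preceq e$ and $L(f)\ne L(e')$. Then $L(e)$ is the parent of $L(e')$.*

*Proof.* Write $e=wu$ and $e'=wv$ as in (P2). The word $u$ ends with $\ell=\ell(e)$, the word $v$ ends with $\ell'=\ell(e')$, and $f$ corresponds to a position of $v$.

If $v$ were a power of $\ell'$, then $f$ would have the letter $\ell'$, and $[f]_{\ell'}=[w]_{\ell'}=[e']_{\ell'}$. This is excluded. So $v=v_0s\ell'^j$ with $j\geq1$ and $s\neq\ell'$. The letters $s,\ell'$ are dependent, whence $[e']_{\ell'}=wv_0s$.

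Every letter of $u$ is a common neighbour of $s$ and $\ell'$, so $u\in\ell^+$. The parent of $L(e')$ is therefore
$$([wv_0s]_\ell,\ell)=([w]_\ell,\ell)=([wu]_\ell,\ell)=L(e).\qquad∎$$

Guards cannot say that a value is an event, so we name events indirectly. A *pointer* is a pair $p=(x,y)$ with $x\parallel y$. The events of $x$ that are not events of $y$ form a nonempty chain. Let $\hat p$ be its greatest element. For pointers $p=(x,y)$ and $p'=(x',y')$, define
$$\begin{aligned}
N(p,p')&:\iff \exists z\,(y\preceq z\wedge x'\preceq z\wedge x\not\preceq z),\\
C(p,p')&:\iff \exists z\,(x\preceq z\wedge x'\preceq z),\\
\mathit{Inc}(p,p')&:\iff N(p,p')\wedge N(p',p),\\
\mathit{Co}(p,p')&:\iff \mathit{Inc}(p,p')\wedge C(p,p').
\end{aligned}$$

If $N(p,p')$ holds, then $\hat p\not\preceq\hat p'$. Otherwise $z$ would extend both $y$ and $\hat p$, and (P1) would give $x\preceq z$. Consequently $\mathit{Inc}(p,p')$ implies that $\hat p,\hat p'$ are incomparable, and $\mathit{Co}(p,p')$ implies $\hat p\parallel\hat p'$.

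**Proposition 24.** *If the graph contains a path on four vertices, there is a ruler over $\preceq$.*

*Proof.* Let $S(p,p')$ hold if $p,p'$ are pointers with $\mathit{Co}(p,p')$ and there are pointers $k,f,g$ such that
$$\mathit{Inc}(p,k),\quad \mathit{Co}(f,p),\quad \mathit{Co}(f,k),\quad \mathit{Co}(g,p),\quad \mathit{Co}(g,k),\tag{1}$$
$$\mathit{Inc}(g,p'),\quad C(f,p'),\quad N(p',f).\tag{2}$$
This is an existential formula over $\preceq$. Assume that it holds.

By (1) and Lemma 22, $L(\hat f)=L(\hat g)$. Since $\hat g$ and $\hat p'$ are incomparable, $L(\hat f)\ne L(\hat p')$.

The letters of $\hat f$ and $\hat p'$ are both neighbours of $\ell(\hat p)$, so they are dependent. By $C(f,p')$ the two events are comparable, and $N(p',f)$ gives $\hat f\preceq\hat p'$. Also $\hat f\not\preceq\hat p$, by $\mathit{Co}(f,p)$.

Lemma 23 now shows that $L(\hat p)$ is the parent of $L(\hat p')$. So we take for $\rho(p)$ the depth of $L(\hat p)$, and put $\rho=0$ on pairs that are not pointers. Appendix B gives an infinite path. ∎

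*Proof (of Theorem 16).* Combine Lemma 18 with Propositions 19 and 24. ∎

## References

1. Aalbersberg, IJ.J., Hoogeboom, H.J.: Characterizations of the decidability of some problems for regular trace languages. Math. Systems Theory 22, 1–19 (1989)
2. Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41(1), 181–204 (1994)
3. Bergsträßer, P., Ganardi, M., Lin, A.W., Zetzsche, G.: Ramsey quantifiers over automatic structures: complexity and applications to verification. In: Proc. of LICS 2022. arXiv:2205.09015
4. Corneil, D.G., Lerchs, H., Stewart Burlingham, L.: Complement reducible graphs. Discrete Appl. Math. 3, 163–174 (1981)
5. Demri, S., Deters, M.: Temporal logics on strings with prefix relation. J. Log. Comput. 26(3), 989–1017 (2016)
6. Demri, S., D'Souza, D.: An automata-theoretic approach to constraint LTL. Inf. Comput. 205(3), 380–415 (2007)
7. Diekert, V., Rozenberg, G. (eds.): The Book of Traces. World Scientific (1995)
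8. Kartzow, A., Weidner, T.: Model checking constraint LTL over trees. arXiv:1504.06105 (2015)
9. Kim, S., Koberda, T.: Embedability between right-angled Artin groups. Geom. Topol. 17, 493–530 (2013)
10. Mansard, A.: Unfolding of finite concurrent automata. arXiv:1810.02471 (2018)
11. Michaliszyn, J.: Undecidability of reachability for constraint automata on words. arXiv:2610.15875 (2026)
12. Segoufin, L., Toruńczyk, S.: Automata based verification over linearly ordered data domains. In: Proc. of STACS 2011. LIPIcs, vol. 9, pp. 81–92 (2011)
13. To, A.W., Libkin, L.: Recurrent reachability analysis in regular model checking. In: Proc. of LPAR 2008
14. Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. 115(1), 1–37 (1994)

## A Remaining Parts of Proposition 15

**The code.** Encode a block of kind $\kappa$ and content $u$ as $\#_\kappa\langle u\rangle$, with fresh symbols $\#_1,\#_2$. Encode a trace by concatenating the codes of its blocks. This code is injective and computable in polynomial time, and its image is regular.

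**Property (T1).** If the index $i$ occurs in no label, $x_i$ is empty. Otherwise $x_i=wu_i$ for a critical node $w$, whose label determines $\eta(x_i)$. By (∗), $x_i\preceq x_j$ holds if and only if $j\in J_w$, the blocks $u_i,u_j$ have the same kind, and the content of $u_i$ is a prefix of that of $u_j$. All of this can be read from the label.

In case (S) every trace has a block, so there is a longest node $w$ with $i,j\in J_w$. It is critical, and it can be identified from the labels by Lemma 13. The blocks $u_i,u_j$ have the same kind. By (∗), $x_i\sqcap x_j=wu$, where $u$ is the block of this kind whose content is the greatest common prefix of their contents. Thus $x_k=x_i\sqcap x_j$ if and only if $k\in J_w$, $x_k=wu_k$ and $u_k=u$. If $\mathbb M_1$ has a $\sqcap$-typing, the label decides this.

This argument fails in case (F), since the common prefix of two contents may be empty and then is not a block.

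**Property (T2).** The scanner records which tracks have agreed so far. For each track it stores the mode of the completed blocks, and it computes the $\eta$-value of the current block with a one-track scanner for the appropriate factor.

All tracks in $J_w$ carry the same code for $w$, so their next blocks begin in the same column. There the scanner knows $J_w$, $\mu(w)$ and the kinds of these blocks. It starts the scanners of the two factors on the corresponding tracks, and supplies padding for any track whose block has ended. Whether $x_i=wu_i$ is seen from the symbol following the block. Once all these blocks have ended, the label of $w$ is known, and it is stored if $w$ is critical.

Every unfinished node has a track that is still inside the block following it. So at most $n$ nodes are unfinished at any time. Components of the mode graph are computable in time polynomial in $m$. By Lemma 13 and (T2) for the factors, the memory and the output have polynomial size.

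## B An Infinite Path for Proposition 24

Let $a,b,c,d$ be consecutive vertices of a path. The path is induced, because there are no triangles or four-cycles. Put $(s_i,\ell_i)=(a,c)$ for odd $i$ and $(s_i,\ell_i)=(d,b)$ for even $i$. Then $\ell_i$ is independent of $s_{i\pm1}$ and $\ell_{i\pm1}$, and dependent on $s_i$. Let $w_i=s_1\ell_1\cdots s_i\ell_i$, and for $i\ge2$ define
$$x_i^-=w_{i-2}\,s_{i-1}\,s_i\,\ell_i,\qquad x_i=x_i^-\ell_i,\qquad y_i=w_{i-1},\qquad z_i=w_i\ell_i .$$

We have $y_i=w_{i-2}s_{i-1}\ell_{i-1}$, and $\ell_{i-1}$ commutes with $s_i$ and $\ell_i$. Hence $p_i=(x_i,y_i)$ and $p_i^-=(x_i^-,y_i)$ are pointers, with common extensions $z_i$ and $w_i$, respectively.

**Claim.** *For $i,j\geq2$, $N(p_i,p_j)$ holds if $0<|i-j|\le2$, and $C(p_i,p_{i+1})$ holds.*

For $j>i$, use the witness $z_j$, which extends $y_i$ and $x_j$. Project onto the dependent letters $s_i,\ell_i$. The image of $x_i$ contains the factor $\ell_i\ell_i$ immediately after the $\lceil i/2\rceil$-th occurrence of $s_i$, and the image of $z_j$ does not. Projections preserve prefixes, so $x_i\not\preceq z_j$.

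For $j\in\{i-1,i-2\}$, use the witness $w_{i-1}\ell_j$. It extends $y_i$ and $z_j$, hence $x_j$, and it has fewer occurrences of $s_i$ than $x_i$.

Finally, $z_{i+1}\ell_i=z_is_{i+1}\ell_{i+1}\ell_{i+1}$ extends both $x_i$ and $x_{i+1}$. This proves the claim.

We now show $S(p_i,p_{i+1})$ for all $i\ge4$, using
$$k=p_{i-2},\qquad g=p_{i-1},\qquad f=p^-_{i-1}.$$
The claim gives all conditions that do not involve $f$. Since $x^-_{i-1}\preceq x_{i-1}$, it also gives $N(p_j,f)$ for $j\in\{i-2,i,i+1\}$, as well as $C(f,p_i)$ and $C(f,p_{i-2})$. Three conditions remain.

- $C(f,p_{i+1})$ has the witness $z_{i+1}$, because $x^-_{i-1}\preceq w_{i-1}\preceq z_{i+1}$.
- $N(f,p_{i-2})$ has the witness $z_{i-2}$. It extends $y_{i-1}=w_{i-2}$ and $x_{i-2}$, and it has fewer occurrences of $s_{i-1}$ than $x^-_{i-1}$.
- $N(f,p_i)$ has the witness $x_i$. It extends $y_{i-1}=w_{i-2}$, and it has fewer occurrences of $\ell_{i-1}$ than $x^-_{i-1}$.

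Hence $p_4,p_5,p_6,\dots$ is an infinite path of $S$. ∎
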